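# A Two-Identity Proof of the Distributionally Robust Free Energy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that distrusts its model can plan against the worst environment in a Kullback–Leibler ball around it. For free energy minimizing agents, Shafiei, Jesawada, Friston and Russo found that this min-max problem is solved by a soft-max policy, computed through a scalar convex program. Their proof passes through compactness, Bauer's maximum principle, Lagrange duality and the calculus of variations. Here, we derive the theorem from two elementary identities and the minimization of a function of one variable. The argument also exhibits a worst environment and a saddle point. On discrete spaces, where the original statement can fail, it tells exactly when the claimed worst-case value is attained.

## Introduction

A common way to protect a decision against model error is to evaluate it under the least favorable model near a nominal one. When nearness is measured by the Kullback–Leibler (KL) divergence and the objective is an expected cost, this is a convex problem with a well-known scalar dual [2–4]. The DR-FREE model of Shafiei et al. [1] has a free energy as its objective. Its adversary therefore *maximizes* a convex functional, and convex duality does not apply directly. The main result of [1], called there the resolution engine, is that a scalar formula survives and yields the optimal policy.

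Here we give a short proof. Rather than transforming the infinite-dimensional problem, we start from the scalar one. The difference between the two objectives is a sum of two non-negative terms, and the scalar minimizer supplies an environment that makes both vanish. A second identity then settles all time-steps at once.

## Results

**One identity yields the cost of ambiguity.** Fix a time, a state and an action. Let $\bar p$ be the nominal model, $\eta$ the radius, $F(p)$ the free energy of an environment $p$, and $V(\alpha)$ the scalar objective of [1] (see Methods). With $D$ the KL divergence, every $p$ in the ball satisfies

$$\eta+V(\alpha)-F(p)=(1+\alpha)\big(\eta-D(p\|\bar p)\big)+R_\alpha(p),$$

where $R_\alpha\ge0$ is explicit. If $V$ is minimized at a positive $\alpha$, an exponential tilt of $\bar p$ makes the right side zero. If it is minimized at $0$, conditioning $\bar p$ on a suitable set of probability $e^{-\eta}$ does so. Hence $\max F=\eta+\min V$ on continuous spaces (Theorem 1).

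**A second identity yields the policy.** The total free energy equals a constant, plus the divergences of the policy from the soft-max, minus the amounts by which the environment falls short of these maxima. Each player's best choice is to make its own terms zero (Theorem 2).

**The identities locate the limits of the theorem.** For continuous states, which is the case proved in [1], we obtain the scalar formula and the optimal policy in full. Three further assertions of [1] need amending, as the examples in Sec. S4 show:

- The extension to discrete states is false without an additional condition, which Proposition 1 provides.
- The optimal value involves only the first cost-to-go, not the sum of all of them.
- The stated assumptions do not by themselves make the scalar minimum finite. Proposition 2 covers every continuous problem in which it is finite.

## Discussion

In [1], the key step is to show in advance that a worst environment exists and uses the whole radius, so that the objective becomes linear. Here both facts are by-products of minimizing $V$. No topology on densities, duality theorem, or exchange of maximum and expectation is needed. The proof of the main result occupies Secs. S5.1–S5.3, and Sec. S5.4 contains only complements.

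## Methods

**The min-max problem.** For $k=1,\dots,N$, we are given:

- a nominal model $\bar p_k(y|x,u)$ and a radius $0<\eta_k(x,u)<\infty$;
- a generative model $q_k(y|x,u)$, positive wherever $\bar p_k$ is, and a generative policy $\rho_k(u|x)$;
- finite non-negative state and action costs $c^x_k(y)$ and $c^u_k(u)$.

Initial densities $p_0,q_0$ are also given. A *policy* $\pi$ is a sequence of densities $\pi_k(u|x)$. An *environment* $p$ is a sequence of densities $p_k(y|x,u)$ with $D(p_k\|\bar p_k)\le\eta_k$ at every $(x,u)$. Put $p_{0:N}=p_0\prod_k\pi_kp_k$ and $q_{0:N}=q_0\prod_k\rho_kq_k$. The problem is $\min_\pi\max_pJ(\pi,p)$, where

$$J(\pi,p)=D(p_{0:N}\|q_{0:N})+\mathbb E_{p_{0:N}}\sum_{k=1}^N\big(c^x_k(X_k)+c^u_k(U_k)\big).\tag{1}$$

**The recursion.** Start from $\hat c_{N+1}=0$ and work backwards. At each $(k,x,u)$, omitting these arguments, define

$$\bar c=c^x_k+\hat c_{k+1},\qquad F(p)=D(p\|q)+\mathbb E_p\bar c,\qquad \mathcal B=\{p:D(p\|\bar p)\le\eta\}.\tag{2}$$

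On $\{\bar p>0\}$ let $h=\ln(\bar p/q)+\bar c$. Let $M$ be its essential supremum, and let $S=\{y:\bar p(y)>0,\ h(y)=M\}$. Set

$$V(0)=M,\qquad V(\alpha)=\alpha\eta+\alpha\ln\mathbb E_{\bar p}\,e^{h/\alpha}\quad(\alpha>0),\qquad \tilde c_k(x,u)=\inf_{\alpha\ge0}V(\alpha).\tag{3}$$

Finally, with $g_k=c^u_k+\eta_k+\tilde c_k$, set

$$\hat c_k(x)=-\ln\int\rho_k(u|x)e^{-g_k(x,u)}du,\qquad \pi^\star_k(u|x)=\rho_k(u|x)\,e^{\hat c_k(x)-g_k(x,u)}.\tag{4}$$

**Assumption.** Except in Proposition 2, we assume $M<\infty$ at each $(k,x,u)$. No uniform bound is needed. The proof in [1] uses the same finiteness, with $M$ written there as a limit superior over the support of $\bar p$.

# Supplementary Information

We fix conventions (Sec. S1), credit earlier work (Sec. S2) and state the results (Sec. S3). Counterexamples follow (Sec. S4), and the proofs come last (Sec. S5).

## S1 Background

The state space $\mathcal X$ and the action space $\mathcal U$ are each either *continuous* (a Borel subset of a Euclidean space, with Lebesgue measure) or *discrete* (countable, with counting measure). Functions and conditional densities are jointly Borel. We write $\bar P(A)=\int_A\bar p$ and use $0\cdot\infty=0$.

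The divergence is $D(p\|q)=\mathbb E_p\ln(p/q)$ if $p\ll q$, and $\infty$ otherwise. Its integrand has an integrable negative part. It is non-negative and vanishes only when $p=q$ almost everywhere. We also use two textbook facts:

- The chain rule: $D(p_{YZ}\|q_{YZ})=D(p_Y\|q_Y)+\mathbb E_{p_Y}D(p_{Z|Y}\|q_{Z|Y})$.
- On a probability space, $\|w\|_r\to\|w\|_\infty$ as $r\to\infty$.

## S2 Relating The Proof With Earlier Work

The problem, the formulas (3)–(4) and the properties in Proposition 3 are due to [1]. We know of no other proof of its theorem. The sequel [5] places the ambiguity on the generative model, which is a different problem, and again argues through compactness and an exchange of maximum and expectation.

Lemma 1 is the classical identity behind the Gibbs, or Donsker–Varadhan, variational formula [6]. Dymetman [7] uses it systematically in place of Lagrange multipliers, and the supporting-line argument in Proposition 3 appears there.

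For a *linear* objective on a KL ball, the scalar dual and the optimal tilt are known [2–4]. The closest treatment is that of Breuer and Csiszár [4, Secs. 4–5]. They use the divergence from the tilt as a remainder, identify the threshold $\bar P(S)\ge e^{-\eta}$, and condition on all of $S$ beyond it. That choice generally leaves part of the radius unused, so it is not optimal for $F$.

Soft-max recursions are standard in KL control [8, 9]. So is verification by telescoping in dynamic programming, whose robust form is developed in [10, 11].

Our contribution is to treat the convex objective directly through (7), to spend the unused radius inside $S$, and to obtain the saddle point from (9). No result of [1–11] is assumed below.

## S3 Formal Statements

The first result concerns a single triple $(k,x,u)$.

**Theorem 1.**

(a) *The function $V$ is continuous on $[0,\infty)$ and attains its minimum $\tilde c\in[0,M]$. Moreover, $F\le\eta+\tilde c$ on $\mathcal B$.*

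(b) *For every $\alpha\ge0$,*
$$V(\alpha)=\alpha\eta-\inf_{p\ll\bar p}\{\alpha D(p\|\bar p)-\mathbb E_ph\}.$$

(c) *If $\mathcal X$ is continuous, some $p^\star\in\mathcal B$, with $p^\star/\bar p$ bounded, satisfies*
$$F(p^\star)=\max_{\mathcal B}F=\eta+\tilde c.$$

Parts (a) and (b) contain the scalar reformulation theorem of [1, Sec. S3], on both kinds of space. Part (c) identifies its value with the worst-case free energy. The next result gives the optimal policy.

**Theorem 2.** *Let $\mathcal X$ be continuous and put $J^\star=D(p_0\|q_0)+\mathbb E_{p_0}\hat c_1$. There is an environment $p^\star$ such that*

$$J(\pi^\star,p)\le J^\star\le J(\pi,p^\star)$$

*for all policies $\pi$ and environments $p$. Thus $\pi^\star$ solves the min-max problem, with value $J^\star$. At each $(k,x)$, the density $\pi^\star_k(\cdot|x)$ is the unique minimizer of $D(\pi_k\|\rho_k)+\mathbb E_{\pi_k}[c^u_k+\max_{\mathcal B}F]$.*

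Three complements follow. For discrete $\mathcal X$, call $(k,x,u)$ *exceptional* if $S$ is non-empty and $\bar p(y)>e^{-\eta}$ for every $y\in S$.

**Proposition 1.** *For discrete $\mathcal X$, the value $\eta+\tilde c$ is attained by $F$ on $\mathcal B$ if and only if the triple is not exceptional. If no triple is exceptional, Theorem 2 holds.*

**Proposition 2.** *Allow $M=\infty$, assuming only that $\tilde c_k<\infty$ everywhere and, for discrete $\mathcal X$, that no triple is exceptional. Then $V$ attains its minimum, $\sup_{\mathcal B}F=\eta+\tilde c$, and $\pi^\star$ minimizes $\sup_pJ(\pi,p)$, with value $J^\star$.*

**Proposition 3.** *On $(0,\infty)$, $V$ is affine if $h$ is $\bar p$-almost surely constant, and strictly convex otherwise. Also, $\eta+\tilde c>F(\bar p)$, and $\tilde c\to F(\bar p)$ as $\eta\downarrow0$ with $h$ fixed.*

## S4 Why The Amendments Are Needed

In these examples the costs are zero, and all given densities are uniform unless specified.

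**Discrete states.** Take $\mathcal X=\mathcal U=\{0,1\}$, $N=1$ and $\eta(x,u)=1+u$. Since $\ln2<1$, both balls contain every distribution on $\mathcal X$. So $\max F=\ln2$ for both actions, and the unique optimal policy is uniform. But $h=0$ and $\tilde c=0$, so (4) gives $\pi^\star\propto e^{-u}$.

**The optimal value.** Take $\mathcal X=\mathcal U=[0,1]$, $N=2$ and constant $\eta$. Then $\hat c_2=\eta$ and $\hat c_1=2\eta$. The expression $\sum_k\mathbb E\hat c_k(X_{k-1})$ given in [1] equals $3\eta$. However, the chain rule shows that the uniform policy guarantees $J\le2\eta$.

**Finiteness.** Take $\mathcal X=(0,1]$ and $q(y)\propto e^{-1/y}$. Both $\bar p$ and $q$ are bounded and have the same support, yet $F(\bar p)=\infty$ and $V\equiv\infty$.

## S5 Proving The Results

### S5.1 An Instrumental Identity

**Lemma 1.** *Let $p\ll\rho$ be densities, and let $f$ be real-valued with $Z=\mathbb E_\rho e^f<\infty$. If $f$ is essentially bounded above, or if $D(p\|\rho)<\infty$, then*

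$$D(p\|\rho)-\mathbb E_pf+\ln Z=D(p\,\|\,\rho e^f/Z).\tag{5}$$

**Proof.** Integrate $\ln(p/\rho)-f+\ln Z=\ln\dfrac{p}{\rho e^f/Z}$ against $p$. Either hypothesis rules out $\infty-\infty$. ∎

### S5.2 Finding The Worst Environment

**Proof of Theorem 1.** For $\alpha>0$, put $Z_\alpha=\mathbb E_{\bar p}e^{h/\alpha}$ and $p_\alpha=\bar p\,e^{h/\alpha}/Z_\alpha$. For $p\ll\bar p$, define the non-negative remainders

$$R_\alpha(p)=\alpha D(p\|p_\alpha)\quad(\alpha>0),\qquad R_0(p)=M-\mathbb E_ph.$$

By Lemma 1 with $f=h/\alpha$, or by definition when $\alpha=0$,

$$V(\alpha)-\alpha\eta+\alpha D(p\|\bar p)-\mathbb E_ph=R_\alpha(p).\tag{6}$$

This proves (b), because $\inf_pR_\alpha(p)=0$. For $\alpha>0$ take $p=p_\alpha$, and for $\alpha=0$ condition $\bar p$ on $\{h>M-\varepsilon\}$.

For $p\in\mathcal B$ we have $F(p)=D(p\|\bar p)+\mathbb E_ph$. So (6) becomes the **first identity**:

$$\eta+V(\alpha)-F(p)=(1+\alpha)\big(\eta-D(p\|\bar p)\big)+R_\alpha(p).\tag{7}$$

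The right side is non-negative, so $F\le\eta+\tilde c$ on $\mathcal B$. Taking $p=\bar p$ gives $V(\alpha)\ge\alpha\eta+F(\bar p)\ge\alpha\eta$.

Since $h\le M$, the function $he^{h/\alpha}$ is bounded, locally uniformly in $\alpha>0$. We may therefore differentiate under the integral:

$$V'(\alpha)=\eta+\ln Z_\alpha-\mathbb E_{p_\alpha}h/\alpha=\eta-D(p_\alpha\|\bar p).$$

As $\alpha\downarrow0$, we have $V(\alpha)=\alpha\eta+\ln\|e^h\|_{L^{1/\alpha}(\bar p)}\to M$. Thus $V$ is continuous, non-negative and tends to infinity, so it has a least minimizer $\alpha^\star$. This proves (a).

For (c), we make both terms on the right of (7) vanish at $\alpha^\star$.

*Case $\alpha^\star>0$.* Take $p^\star=p_{\alpha^\star}$. Its remainder is zero, and $V'(\alpha^\star)=0$ says that $D(p^\star\|\bar p)=\eta$.

*Case $\alpha^\star=0$.* The inequality $V(\alpha)\ge M$ reads $\mathbb E_{\bar p}e^{(h-M)/\alpha}\ge e^{-\eta}$. Letting $\alpha\downarrow0$ gives $\bar P(S)\ge e^{-\eta}$, by bounded convergence.

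Let $y_1$ denote the first coordinate. Hyperplanes are null, so the mass of $S\cap\{y_1\le t\}$ is continuous in $t\in[-\infty,\infty]$. Take the least $t$ at which this set, call it $A$, has mass $e^{-\eta}$. Then $p^\star=e^\eta\bar p\,\mathbf 1_A$ satisfies $D(p^\star\|\bar p)=\eta$ and $R_0(p^\star)=0$. ∎

### S5.3 Verifying The Policy

**Proof of Theorem 2.** We first check, backwards in $k$, that the construction is Borel in $(x,u)$. Each $V(\alpha)$ with $\alpha>0$ is Borel by Tonelli's theorem. By continuity in $\alpha$, so are $M$ and $\tilde c_k$. Hence $\hat c_k$ is Borel, and it is finite and non-negative because $g_k$ is.

Each of $\alpha^\star$ and $t$ is the least zero $\tau$ of a function $\phi(x,u,s)$ that is Borel in $(x,u)$ and continuous in $s$. Such a $\tau$ is Borel. Indeed, $\{\tau\le b\}=\{\inf_{s\le b}|\phi|=0\}$, where the infimum is over a compact interval and can be taken on a countable dense subset. So the maximizers $p^\star$ form an environment.

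Now fix any $\pi$ and $p$, and evaluate all conditional densities along the trajectory. By the chain rule, $J=D(p_0\|q_0)+\sum_k\mathbb E\ell_k$, where

$$\ell_k=D(\pi_k\|\rho_k)+c^u_k(U_k)+D(p_k\|q_k)+c^x_k(X_k).$$

Let $\Delta_k=\eta_k+\tilde c_k-F(p_k)$, evaluated at $(k,X_{k-1},U_k)$. By Theorem 1, $\Delta_k\ge0$, with equality when $p=p^\star$. Averaging first over $X_k$ and then over $U_k$ gives

$$\begin{aligned}\mathbb E[\ell_k+\Delta_k+\hat c_{k+1}(X_k)\mid X_{k-1}]&=D(\pi_k\|\rho_k)+\mathbb E_{\pi_k}g_k\\&=\hat c_k(X_{k-1})+D(\pi_k\|\pi^\star_k).\end{aligned}\tag{8}$$

The second equality is Lemma 1 with $f=-g_k$; both sides are infinite if $\pi_k\not\ll\rho_k$. It also proves the uniqueness claim.

Take expectations in (8) and substitute successively for $k=N,\dots,1$. This yields the **second identity**:

$$J(\pi,p)+\sum_{k=1}^N\mathbb E\Delta_k=J^\star+\sum_{k=1}^N\mathbb E\,D(\pi_k\|\pi^\star_k).\tag{9}$$

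All terms are non-negative and nothing was subtracted, so (9) holds in $[0,\infty]$. Setting $\pi=\pi^\star$ gives $J(\pi^\star,p)\le J^\star$. Setting $p=p^\star$ gives $J(\pi,p^\star)\ge J^\star$. ∎

### S5.4 Establishing The Complements

**Proof of Proposition 1.** Continuity of $\mathcal X$ was used only to cut $S$, after we had shown $\bar P(S)\ge e^{-\eta}$. If the triple is not exceptional, this non-empty set contains a point $y$ with $\bar p(y)\le e^{-\eta}$. Take the first such point in a fixed enumeration of $\mathcal X$.

Along the segment from $\bar p(\cdot|S)$ to the point mass at $y$, we have $R_0=0$. The ratio to $\bar p$ stays bounded, so $D(\cdot\|\bar p)$ moves continuously from at most $\eta$ to at least $\eta$. Let $p^\star$ be the first point where it equals $\eta$. By (7), it attains the bound. This choice is again a least zero, so Sec. S5.3 applies unchanged.

If the triple is exceptional, then $V(\alpha)\ge M+\alpha(\eta+\ln\bar P(S))\ge M$, so $\tilde c=V(0)$. By (7), a density attaining the bound must be supported on $S$ and have divergence $\eta$. But any $p$ supported on $S$ has $D(p\|\bar p)\le\mathbb E_p\ln(1/\bar p)<\eta$. ∎

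**Proof of Proposition 2.** Identity (7) holds whenever $V(\alpha)<\infty$. So we still have $\tilde c\ge0$ and $F\le\eta+\tilde c$ on $\mathcal B$.

Where $M=\infty$, replace $h$ by $h_m=\min(h,m)$ for $m=0,1,\dots$, and call the resulting scalar function $V_m$. Jensen's inequality gives $V_m(\alpha)\ge\alpha\eta+\mathbb E_{\bar p}h_0$, and the last term is finite because $h\ge\ln(\bar p/q)$. The construction of $p^\star$ therefore applies to $h_m$. In the discrete case, $\{h\ge m\}$ is infinite and so contains the required point of small mass.

We obtain $p^{(m)}$ with $D(p^{(m)}\|\bar p)=\eta$ and, by (6), $\mathbb E_{p^{(m)}}h_m=\min V_m$. Hence $F(p^{(m)})\ge\eta+\min V_m$.

Let $L=\lim_m\min V_m\le\tilde c$. The sets $\{V_m\le L\}$ are non-empty, compact and decreasing, so they share a point $\alpha$. Monotone convergence gives $V(\alpha)\le L$. Thus $V(\alpha)=L=\tilde c$, which is Borel in $(x,u)$, and $\sup_{\mathcal B}F=\eta+\tilde c$.

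Finally, fix $\varepsilon>0$. Use $p^\star$ where $M<\infty$, and elsewhere the first $p^{(m)}$ with $\min V_m\ge\tilde c-\varepsilon$. This Borel environment has $\Delta_k\le\varepsilon$. By (9), $\sup_pJ(\pi,p)\ge J^\star-N\varepsilon$ for every $\pi$, while $\sup_pJ(\pi^\star,p)\le J^\star$. Let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 3.** If $h$ is constant, then $V(\alpha)=M+\alpha\eta$. Otherwise, fix $\beta>0$ and put $p=p_\beta$ in (6). This writes $V(\alpha)$ as an affine function plus $\alpha D(p_\beta\|p_\alpha)$, which vanishes only at $\alpha=\beta$. So $V$ has a strict supporting line at every $\beta$, and is strictly convex.

From the lower bound following (7), and from $\ln z\le z-1$,

$$F(\bar p)\le\tilde c\le\alpha\eta+\mathbb E_{\bar p}\big[\alpha(e^{h/\alpha}-1)\big]\qquad(\alpha>0).$$

In particular, $\eta+\tilde c>F(\bar p)$. Now let $\eta\downarrow0$ and then $\alpha\uparrow\infty$. The integrand is bounded above and decreases to $h$, so the right side tends to $\mathbb E_{\bar p}h=F(\bar p)$. ∎
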